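\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\Av}{\mathbf{A}}
\newcommand{\Bv}{\mathbf{B}}
\newcommand{\Fv}{\mathbf{F}}
\newcommand{\Gv}{\mathbf{G}}
\newcommand{\Kv}{\mathbf{K}}
\newcommand{\Rv}{\mathbf{R}}
\newcommand{\Wv}{\mathbf{W}}
\newcommand{\Psiv}{\mathbf{\Psi}}
\newcommand{\gv}{\mathbf{g}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\xv}{\mathbf{x}}
\newcommand{\yv}{\mathbf{y}}
\newcommand{\dd}{\,\mathrm{d}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
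\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\begin{frontmatter}

\title{A Short Proof of the Convergence of Hermitian Dynamic Mode Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Boull\'e and Colbrook proved that the spectral measures produced by Hermitian Dynamic Mode Decomposition (DMD) converge weakly, by way of a theorem on finite sections of possibly unbounded self-adjoint operators. We give a short proof of both results from the spectral theorem and elementary integration theory. It uses no resolvents, no Stone--Weierstrass theorem, and no approximation of the test function. The idea is to measure by a seminorm the part of a vector that the approximating operators place outside $(-1,1)$. The limiting operator cannot decrease this seminorm, while its powers send every vector with spectral measure concentrated on $(-1,1)$ to zero. The seminorm therefore vanishes on such vectors, and no spectral mass leaves the interval.
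\end{abstract}

\end{frontmatter}

\section{Introduction}

Let a state $\xv$ in a set $\Omega\subseteq\R^d$ evolve according to
\[
    \xv_{n+1}=\Fv(\xv_n),\quad n\geq 0,
\]
and suppose that the map $\Fv:\Omega\to\Omega$ is known only through $M$ snapshot pairs $(\xv^{(m)},\yv^{(m)})$ with $\yv^{(m)}=\Fv(\xv^{(m)})$. The \textit{Koopman operator} $\cK g=g\circ\Fv$ describes this evolution linearly~\cite{koopman}. \textit{Dynamic Mode Decomposition} (DMD)~\cite{schmid} and \textit{Extended DMD} (EDMD)~\cite{williams} use the snapshots to replace $\cK$ by an $N\times N$ matrix. If $\cK$ is self-adjoint, one can require the same of the matrix. This leads to \textit{Hermitian DMD}, introduced by Baddoo et al.~\cite{baddoo} and analyzed numerically by Drma\v{c}~\cite{drmac}.

Boull\'e and Colbrook~\cite[Theorem~4.6]{BC} showed that the spectral measures of Hermitian DMD converge weakly to those of $\cK$ as $M\to\infty$ and then $N\to\infty$. Their main step is a theorem on finite sections of a self-adjoint operator $\cL$, assuming convergence on a core~\cite[Theorem~4.5]{BC}. Some such assumption is needed, since finite sections can converge to the wrong self-adjoint extension~\cite{fischer}.

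Results of this type go back to Rellich~\cite{rellich}; see also~\cite[Chapter~VIII]{kato}. In particular, the finite section theorem can be deduced from~\cite[Theorems~VIII.20 and~VIII.25]{RS}. The usual proof has three stages. One shows that the resolvents converge strongly, passes to continuous functions vanishing at infinity by the Stone--Weierstrass theorem, and reaches bounded continuous functions by a cutoff or tightness argument. This is the route taken in~\cite{BC}. The shortest treatment we know, by Teschl, Wang, Xie, and Zhou~\cite[Lemma~2.8 and Theorem~2.3]{teschl}, also rests on resolvents and the Stone--Weierstrass theorem.

This note works directly with the measure of an interval. Let $\cE_n$ be the projection-valued measures of the approximating operators, and put $p(u)=\limsup_n\|\cE_n(\R\setminus(-1,1))u\|$. If the spectral measure of $\cL$ with respect to $w$ is concentrated on $(-1,1)$, then
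\begin{equation}\label{eq:idea}
    p(w)\leq p(\cL w)\leq\cdots\leq p(\cL^kw)\leq\|\cL^kw\|\xrightarrow[k\to\infty]{}0.
\end{equation}
So the interval loses no mass in the limit, and Fatou's lemma finishes the proof. No operator is inverted, and no density theorem for functions is needed. The same argument handles both limits in Hermitian DMD.

Only the proof is offered as new, and its ingredients have precedents. Playing expansion outside an interval against contraction inside it is the mechanism of the Davis--Kahan $\sin\Theta$ theorem~\cite{DK} and of the series solution of the Sylvester equation~\cite[Chapter~VII]{bhatia}. Recognizing spectral subspaces by the size of $\|\cL^kw\|$ is the idea behind the proofs of the spectral theorem by Lengyel and Stone~\cite{LS} and Leinfelder~\cite{leinfelder}. The passage from open sets to continuous functions is a standard part of the portmanteau theorem~\cite[Theorem~2.1]{billingsley}, and we include it in full. What we add is to run the iteration on the limiting seminorm $p$, where convergence on a core is enough. We have not seen this argument elsewhere.

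Sections~\ref{sec:prelim} and~\ref{sec:hdmd} set out the notation and the algorithm. The proofs are in Section~\ref{sec:convergence}, and Section~\ref{sec:example} gives an example that can be computed by hand.

\section{Preliminaries}\label{sec:prelim}

We adopt the setting of~\cite{BC} and list the facts about spectral measures that we use.

\subsection{Koopman operators and extended dynamic mode decomposition}\label{sec:edmd}

Let $\omega$ be a positive measure on $\Omega$, and assume that $\cK g=g\circ\Fv$ defines a self-adjoint operator on $L^2(\Omega,\omega)$ with domain $\cD(\cK)$. Inner products are linear in the first argument. A \textit{dictionary} is a basis $\psi_1,\ldots,\psi_N$ of a subspace $V_N\subset\cD(\cK)$, written as a row $\Psiv=[\psi_1\ \cdots\ \psi_N]$. We denote the orthogonal projection by $\cP_N:L^2(\Omega,\omega)\to V_N$, so that $\cP_N^*$ is the inclusion map.

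Let $\Psiv_X$ and $\Psiv_Y$ be the $M\times N$ matrices with rows $\Psiv(\xv^{(m)})$ and $\Psiv(\yv^{(m)})$, and let $\Wv$ be the diagonal matrix of quadrature weights. EDMD forms
\[
    \Gv_M=\Psiv_X^*\Wv\Psiv_X,\qquad \Av_M=\Psiv_X^*\Wv\Psiv_Y.
\]
The quadrature rule is said to converge if, for each $N$,
\begin{equation}\label{eq:quad}
    \lim_{M\to\infty}\Gv_M=\Gv,\qquad \lim_{M\to\infty}\Av_M=\Av,
\end{equation}
where $\Gv_{jk}=\langle\psi_k,\psi_j\rangle$ and $\Av_{jk}=\langle\cK\psi_k,\psi_j\rangle$. Here $\Av$ is Hermitian and $\Gv$ is positive definite. We always take $M$ large enough that $\Gv_M$ is positive definite too.

An observable $g$ is represented by its least-squares coefficients
\[
    \gv_{N,M}=\Gv_M^{-1}\Psiv_X^*\Wv\big(g(\xv^{(1)}),\ldots,g(\xv^{(M)})\big)^\top.
\]
As in~\cite{BC}, where it is stated just before Theorem~4.6, it is part of the setting that
\begin{equation}\label{eq:coeff}
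    \lim_{M\to\infty}\gv_{N,M}=\gv_N,\quad\text{where}\quad\Psiv\gv_N=\cP_Ng.
\end{equation}
Given \eqref{eq:quad}, this says that the quadrature rule also converges for the integrals $\langle g,\psi_j\rangle$.

\subsection{Spectral measures of self-adjoint operators}

Let $\cL$ be a self-adjoint operator on a Hilbert space $\cH$, and let $\cE$ be the projection-valued measure given by the spectral theorem~\cite[Section~VIII.3]{RS}, so that $\cL=\int_\R\lambda\dd\cE(\lambda)$. The \textit{spectral measure} of $\cL$ with respect to $v\in\cH$ is $\mu_v(B)=\|\cE(B)v\|^2$, for Borel sets $B\subset\R$. Its total mass is $\|v\|^2$. We need two standard formulas. First,
\begin{equation}\label{eq:first}
    \|\cE(B)\cL u\|^2=\int_B\lambda^2\dd\mu_u(\lambda),\quad u\in\cD(\cL).
\end{equation}
Second, if $B$ is bounded and $v\in\cH$, then $\cE(B)v\in\cD(\cL^k)$ for all $k\geq1$, and
\begin{equation}\label{eq:powers}
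    \|\cL^k\cE(B)v\|^2=\int_B\lambda^{2k}\dd\mu_v(\lambda).
\end{equation}
A subspace $S\subset\cD(\cL)$ is a \textit{core} if every $u\in\cD(\cL)$ is the limit of vectors $u_m\in S$ with $\cL u_m\to\cL u$. Finite measures $\mu_n$ on $\R$ converge \textit{weakly} to $\mu$ if $\int f\dd\mu_n\to\int f\dd\mu$ for every bounded continuous $f$.

\section{Hermitian Dynamic Mode Decomposition}\label{sec:hdmd}

In the form derived in~\cite[Section~3]{BC}, the Hermitian DMD matrix is
\[
    \Kv_M=\Gv_M^{-1}\,\frac{\Av_M+\Av_M^*}{2}.
\]
It is self-adjoint for the inner product defined by $\Gv_M$, so it has real eigenvalues $\lambda_j$ and a $\Gv_M$-orthonormal basis of eigenvectors $\vv_j$. The spectral measure that the method assigns to $g$ is
\[
    \mu_{N,M}=\sum_{j=1}^N|\vv_j^*\Gv_M\gv_{N,M}|^2\,\delta_{\lambda_j}.
\]
To work with a fixed inner product, take the Cholesky factorization $\Gv_M=\Rv_M^*\Rv_M$. The vectors $\Rv_M\vv_j$ form an orthonormal eigenbasis of the Hermitian matrix
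\begin{equation}\label{eq:B}
    \Bv_M=\Rv_M\Kv_M\Rv_M^{-1}=(\Rv_M^{-1})^*\,\frac{\Av_M+\Av_M^*}{2}\,\Rv_M^{-1}.
\end{equation}
Thus $\mu_{N,M}$ is the spectral measure of $\Bv_M$ with respect to $\Rv_M\gv_{N,M}$, for the standard inner product on $\C^N$.

\section{A general convergence result}\label{sec:convergence}

Let $\cL$ and $\cL_n$ be self-adjoint operators, bounded or not, on a Hilbert space $\cH$, with projection-valued measures $\cE$ and $\cE_n$. Given vectors $v,v_n\in\cH$, write
\[
    \mu(B)=\|\cE(B)v\|^2,\qquad\mu_n(B)=\|\cE_n(B)v_n\|^2.
\]

\begin{assumption}\label{ass:core}
The vectors $v_n$ converge to $v$ in norm. There is a core $S$ of $\cL$, contained in every $\cD(\cL_n)$, such that $\cL_nu\to\cL u$ for all $u\in S$.
\end{assumption}

Under this assumption, the total masses converge:
\begin{equation}\label{eq:mass}
    \mu_n(\R)=\|v_n\|^2\longrightarrow\|v\|^2=\mu(\R).
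\end{equation}

\subsection{Open intervals lose no mass}

\begin{lemma}\label{lem:interval}
Under Assumption~\ref{ass:core}, every bounded open interval $J$ satisfies
\begin{equation}\label{eq:lsc}
    \mu(J)\leq\liminf_{n\to\infty}\mu_n(J).
\end{equation}
\end{lemma}

\begin{proof}
Write $J=(c-r,c+r)$. Replacing $\cL$ and $\cL_n$ by $(\cL-cI)/r$ and $(\cL_n-cI)/r$, we may take $J=(-1,1)$. Set
\[
    \cQ_n=\cE_n(\R\setminus J),\qquad p(u)=\limsup_{n\to\infty}\|\cQ_nu\|,\quad u\in\cH.
\]
Since $\|\cQ_n\|\leq1$, the function $p$ is a seminorm with $p(u)\leq\|u\|$, and hence is continuous. For the same reason, $\limsup_n\|\cQ_nu_n\|=p(u)$ whenever $u_n\to u$.

As $\lambda^2\geq1$ outside $J$, formula \eqref{eq:first} for $\cL_n$ gives $\|\cQ_nu\|\leq\|\cQ_n\cL_nu\|$ for $u\in S$. Taking upper limits,
\begin{equation}\label{eq:key}
    p(u)\leq p(\cL u).
\end{equation}
Because $S$ is a core and $p$ is continuous, \eqref{eq:key} holds for all $u\in\cD(\cL)$. Iterating it from $w=\cE(J)v$ and using \eqref{eq:powers}, we find
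\[
    p(w)^2\leq p(\cL^kw)^2\leq\|\cL^kw\|^2=\int_{(-1,1)}\lambda^{2k}\dd\mu(\lambda),\quad k\geq1.
\]
The integral tends to zero as $k\to\infty$ by dominated convergence, so $p(w)=0$. Therefore
\[
    \limsup_{n\to\infty}\mu_n(\R\setminus J)=p(v)^2=p(v-w)^2\leq\|v-w\|^2=\mu(\R\setminus J).
\]
Subtracting this from \eqref{eq:mass} gives \eqref{eq:lsc}.
\end{proof}

\begin{remark}
As noted in~\cite[Section~4.1]{BC}, one cannot compare moments when $\cL$ is unbounded, since they need not exist. The proof above avoids this by letting $n\to\infty$ before iterating. No power of $\cL_n$ beyond the first appears, and the powers of $\cL$ act only on a vector with bounded spectral support. The core need not contain $w$ or be invariant under $\cL$.
\end{remark}

\subsection{Convergence of spectral measures}

We first pass from intervals to continuous functions, and then specialize to finite sections and to Hermitian DMD.

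\begin{theorem}\label{thm:general}
Under Assumption~\ref{ass:core}, the measures $\mu_n$ converge weakly to $\mu$.
\end{theorem}

\begin{proof}
Inequality \eqref{eq:lsc} extends to unbounded open intervals by taking the supremum over bounded subintervals. Every open subset of $\R$ is a countable disjoint union of open intervals, so it extends to all open sets by Fatou's lemma for sums. For continuous $h\geq0$, Fatou's lemma now gives
\begin{align*}
    \int_\R h\dd\mu&=\int_0^\infty\mu(\{h>t\})\dd t\\
    &\leq\liminf_{n\to\infty}\int_0^\infty\mu_n(\{h>t\})\dd t=\liminf_{n\to\infty}\int_\R h\dd\mu_n.
\end{align*}
If $f$ is real, bounded, and continuous, take $h=\|f\|_\infty\pm f$ and use \eqref{eq:mass} to obtain $\int f\dd\mu_n\to\int f\dd\mu$. For complex $f$, treat the real and imaginary parts separately.
\end{proof}

\begin{remark}
The operator form of the classical theorem follows. Take $v_n=v$, and let $f$ be bounded and continuous. Theorem~\ref{thm:general} and polarization show that $f(\cL_n)v\to f(\cL)v$ weakly, and the theorem applied to $|f|^2$ shows that the norms converge. Hence $f(\cL_n)v\to f(\cL)v$ in norm. In particular, strong resolvent convergence is a consequence of the argument.
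\end{remark}

The next statement, under hypothesis (a), is~\cite[Theorem~4.5]{BC}. The weaker hypothesis (b) is the one that arises for Hermitian DMD.

\begin{corollary}[Finite sections]\label{cor:sections}
Let $\cL$ be self-adjoint on $\cH$, with a core $S$. Let $\cP_n:\cH\to\cV_n$ be orthogonal projections onto closed subspaces of $\cH$ contained in $\cD(\cL)$, and suppose that $\Pi_n=\cP_n^*\cP_n$ tends strongly to the identity. Assume that either
\begin{enumerate}
    \item[\textup{(a)}] $\cL\Pi_nu\to\cL u$ for all $u\in S$, or
    \item[\textup{(b)}] $\Pi_n\cL\Pi_nu\to\cL u$ for all $u\in S$.
\end{enumerate}
Then, for every $v\in\cH$, the spectral measures of $\cP_n\cL\cP_n^*$ with respect to $\cP_nv$ converge weakly to the spectral measure of $\cL$ with respect to $v$.
\end{corollary}

\begin{proof}
Hypothesis (a) implies (b), because
\[
    \|\Pi_n\cL\Pi_nu-\cL u\|\leq\|\cL\Pi_nu-\cL u\|+\|\Pi_n\cL u-\cL u\|.
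\]
The operator $\cL_n=\Pi_n\cL\Pi_n$ is symmetric and defined on all of $\cH$, so it is self-adjoint. It is the direct sum of $\cP_n\cL\cP_n^*$ and the zero operator on $\cV_n^\perp$. Hence $\cL_n$ and $\cP_n\cL\cP_n^*$ have the same spectral measure with respect to $v_n=\Pi_nv\in\cV_n$, and Theorem~\ref{thm:general} applies.
\end{proof}

We can now prove the convergence of the algorithm. The case $S=\cD(\cK)$ below is~\cite[Theorem~4.6]{BC}.

\begin{theorem}[Convergence of Hermitian DMD]\label{thm:dmd}
In the setting of Section~\ref{sec:edmd}, let $g\in L^2(\Omega,\omega)$, and let \eqref{eq:quad} and \eqref{eq:coeff} hold. Assume that $\cP_N^*\cP_N$ tends strongly to the identity and that
\[
    \lim_{N\to\infty}\cP_N\cK\cP_N^*\cP_Nu=\cK u
\]
for all $u$ in a core $S$ of $\cK$. Then every bounded continuous $f$ on $\R$ satisfies
\[
    \lim_{N\to\infty}\lim_{M\to\infty}\int_\R f\dd\mu_{N,M}=\int_\R f\dd\mu_g,
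\]
where $\mu_g$ is the spectral measure of $\cK$ with respect to $g$.
\end{theorem}

\begin{proof}
Fix $N$, and let $\Gv=\Rv^*\Rv$ be the Cholesky factorization. The Cholesky factor of a positive definite matrix depends continuously on its entries. So \eqref{eq:quad}, \eqref{eq:coeff}, and \eqref{eq:B} give, as $M\to\infty$,
\[
    \Bv_M\to\Bv=(\Rv^{-1})^*\Av\Rv^{-1},\qquad\Rv_M\gv_{N,M}\to\Rv\gv_N.
\]
In the orthonormal basis $\Psiv\Rv^{-1}$ of $V_N$, the matrix $\Bv$ represents $\cP_N\cK\cP_N^*$ and the vector $\Rv\gv_N$ represents $\cP_Ng$. By Theorem~\ref{thm:general} with $\cH=\C^N$, the measures $\mu_{N,M}$ converge weakly to the spectral measure of $\cP_N\cK\cP_N^*$ with respect to $\cP_Ng$. As $N\to\infty$, these limits converge weakly to $\mu_g$ by Corollary~\ref{cor:sections} with hypothesis (b).
\end{proof}

\section{Example}\label{sec:example}

A familiar instance of spectral pollution shows why the argument must follow mass and not eigenvalues. Let $\Omega=\{1,2,\ldots\}$ carry counting measure, and let $\Fv$ exchange $2j-1$ and $2j$ for each $j$. Then $\cK$ is self-adjoint with spectrum $\{-1,1\}$. Take $\psi_j$ to be the indicator function of $\{j\}$, with nodes $\xv^{(m)}=m$ and unit weights. The quadrature is exact for $M\geq N$, and for $N=2\ell+1$ we obtain
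\[
    \mu_{N,M}=c_+\delta_1+c_-\delta_{-1}+|g(N)|^2\delta_0,\qquad
    c_\pm=\frac12\sum_{j=1}^{\ell}|g(2j-1)\pm g(2j)|^2.
\]
The spurious eigenvalue $0$ is present for every odd $N$. Its weight $|g(N)|^2$ tends to zero for each $g\in L^2(\Omega,\omega)$, as Theorem~\ref{thm:dmd} requires.

\end{document}
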